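# Sharp record-length thresholds for diffusion-based Bayesian inference in stochastic kinetic models near a stable equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference for stochastic kinetic models is often made affordable by replacing the Markov jump process with the chemical Langevin equation (CLE) or the linear noise approximation (LNA). We determine how many observations can be collected before this substitution changes the posterior distribution of the rate parameters. We consider a network of volume $\Omega\to\infty$, started at a stable positive equilibrium and observed, possibly partially, at $N$ times. The parameters must be identified by the limiting mean and autocovariance of the data. The record length satisfies $\log\Omega\ll N\le\Omega^\kappa$ for some fixed $\kappa$, the Gaussian noise variance satisfies $\log\Omega\ll\sigma^2=O(\Omega)$, and the CLE is killed outside a compact part of the basin of attraction. We prove that the LNA posterior merges with the exact one in total variation if $N\ll\Omega$, and that the CLE posterior does so if $N\ll\Omega^2$. For the mean level of the data, the CLE is valid if $N\ll\Omega^3$. Examples show that none of these three exponents can be increased in general. Under detailed balance, the two ranges for the CLE extend to $\Omega^4$ and $\Omega^5$. Finally, a Gaussian likelihood with moments computed from finitely many linear differential equations recovers the exact posterior asymptotically for every $\kappa$.

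## 1 Introduction

A stochastic kinetic model (SKM) describes the molecule counts of a reaction network by a Markov jump process. Its likelihood under discrete, noisy observations is intractable. Posterior distributions are therefore computed with algorithms that call a particle filter many times, such as particle Markov chain Monte Carlo (Andrieu et al. 2010; Golightly and Wilkinson 2011) and nonlinear population Monte Carlo (Koblents and Míguez 2014).

Koblents and Míguez point out that either algorithm can propagate its particles with the jump process or with a diffusion approximation. They choose the expensive exact option because their populations are small. Their convergence theory, later strengthened by Míguez et al. (2018), controls the Monte Carlo error once the simulator has been chosen. It leaves open the question that comes first: when do the two simulators lead to the same posterior?

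Existing approximation results do not answer it. Kurtz (1978) couples the jump process and the chemical Langevin equation (CLE) on bounded time intervals. The closest work to ours is that of Grima et al. (2011). Using van Kampen's (1992) expansion in the volume $\Omega$, they show that the CLE reproduces means and variances more accurately than the linear noise approximation (LNA), with a further gain under detailed balance. Likelihoods based on the two approximations have been assessed numerically (Golightly and Wilkinson 2005; Komorowski et al. 2009; Fearnhead et al. 2014), and related estimators have been studied on a fixed time horizon (Guy et al. 2015). The Bernstein–von Mises theorem under misspecification (Kleijn and van der Vaart 2012) describes the shape of a misspecified posterior, but does not say how far its centre lies from the truth. We know of no earlier result that compares the exact and CLE posteriors as both the volume and the number $N$ of observations grow.

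We give such a comparison for nonlinear, partially observed networks. The main restrictions, stated as A1–A4 below, are that all populations are of order $\Omega$, that the system starts at a stable equilibrium, that the parameters are identified by the first two limiting moments of the data, and that $N$ is at most polynomial in $\Omega$. The noise variance must lie between $\log\Omega$ and $\Omega$ in order, and the CLE is killed on leaving a compact part of the basin of attraction. Table 1 summarizes the results.

**Table 1.** Conditions for the total variation distance to the exact posterior to vanish, under A1–A4.

| Likelihood | Quantity inferred | Sufficient condition | Necessary in an example |
|---|---|---|---|
| LNA | all parameters | $N\ll\Omega$ | yes |
| CLE | all parameters | $N\ll\Omega^2$ | yes |
| CLE | mean level of the data | $N\ll\Omega^3$ | yes |
| CLE, detailed balance | all parameters; mean level | $N\ll\Omega^4$; $N\ll\Omega^5$ | not claimed |
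| Gaussian, corrected moments | all parameters | none beyond A1–A4 | |

The exponents have a simple origin. We show that the CLE score per observation behaves like $\Omega$ times a polynomial in the observed concentrations. The CLE makes an error of order $\Omega^{-2}$ in the expectation of such a polynomial, so the score has a bias of order $N/\Omega$. Its standard deviation is of order $\sqrt N$ for parameters that only affect fluctuations, and $\sqrt{N\Omega}$ for parameters that move the mean level.

The main difficulty is that the two laws of the data can be asymptotically singular once $N\gg\Omega$. The CLE likelihood must then be controlled on records that the CLE would almost never produce.

Sections 2 and 3 introduce the model and the approximate likelihoods. Section 4 contains the asymptotic analysis, Section 5 gives the examples, and Section 6 concludes. The longer proofs are in the appendices.

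## 2 Bayesian inference for stochastic kinetic models

### 2.1 Stochastic kinetic models

There are $V$ species and $K$ reactions. Reaction $k$ adds $\zeta_k\in\mathbb Z^V$ to the population vector $x$ and has hazard
$$h_k(x)=\Omega\,a_k(x/\Omega,\eta;\theta),\qquad \eta=\Omega^{-1}.$$
Each $a_k(z,\eta;\theta)$ is a polynomial in $(z,\eta)$. Its coefficients are smooth in $\theta$ on a neighbourhood of a compact set $\Theta\subset\mathbb R^d$.

Mass-action hazards $c_k\prod_v\binom{x_v}{p_{kv}}$ have this form under the usual scaling $c_k=e^{\theta_k}\Omega^{1-\sum_vp_{kv}}$. The form is preserved when conservation laws with totals proportional to $\Omega$ are used to eliminate species.

The macroscopic equation for the concentration $z=x/\Omega$ is
$$\dot z=F_\theta(z)=\sum_k\zeta_ka_k(z,0;\theta).$$
We denote by $z_\theta$ an equilibrium, by $A$ the Jacobian of $F_\theta$ there, and by $a_k^*=a_k(z_\theta,0;\theta)$ the equilibrium fluxes. The jump process starts at $\lfloor\Omega z_\theta\rfloor$. We call it model $\mathsf E$, for exact.

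### 2.2 Bayesian inference for SKMs

The observations are
$$y_n=Mx(n\Delta)+\sigma w_n,\qquad n=1,\dots,N,\tag{1}$$
where the $w_n$ are independent standard Gaussian vectors. The matrix $M$ and the period $\Delta>0$ are fixed, and $\sigma$ is known. The data are generated by model $\mathsf E$ at an interior point $\theta_0$ of $\Theta$. The prior density $\pi$ is continuous on $\Theta$, with $\pi(\theta_0)>0$.

For a model $\iota$, let $\Pi^\iota$ be the posterior of $\theta$ computed from its likelihood. We call $m(\theta)=Mz_\theta$ the *mean level* of the data.

## 3 Approximate likelihoods for SKMs

### 3.1 Diffusion and linear noise approximations

Put $\epsilon=\Omega^{-1/2}$. The CLE (Gillespie 2000), model $\mathsf C$, is
$$dz=\sum_k\zeta_ka_k(z,\eta;\theta)\,dt+\epsilon\sum_k\zeta_k\sqrt{a_k(z,\eta;\theta)}\,dB_k .$$
It is undefined where a hazard is negative, so we kill it when it leaves a set $\mathcal D_\theta$. In a particle filter, this amounts to giving weight zero to the particles that leave. The LNA, model $\mathsf L$, is
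$$dz=A(z-z_\theta)\,dt+\epsilon\sum_k\zeta_k\sqrt{a_k^*}\,dB_k .$$
Both start at $z_\theta$ and are observed through (1) with $x=\Omega z$.

### 3.2 Formal moments and a corrected Gaussian likelihood

Let $v=z-z_\theta$ and $\partial_k=\zeta_k\cdot\nabla$. On polynomials in $(v,\eta)$, the generator of model $\mathsf E$ is
$$\mathcal G^{\mathsf E}=\sum_ka_k\sum_{n\ge1}\frac{\eta^{n-1}}{n!}\,\partial_k^n .$$
Give *weight* 1 to each coordinate of $v$ and weight 2 to $\eta$. Since $\sum_ka_k^*\zeta_k=0$, this operator never lowers the weight. The generator $\mathcal G^{\mathsf C}$ consists of the terms with $n\le2$, and $\mathcal G^{\mathsf L}$ is the part that preserves the weight.

Fix an even integer $J$ and discard all terms of weight above $J$. The generators become finite matrices. For $t_1\le\dots\le t_j$, define the *formal moments*
$$\big\langle f_1(v(t_1))\cdots f_j(v(t_j))\big\rangle^\iota=\big(e^{t_1\mathcal G^\iota}f_1\,e^{(t_2-t_1)\mathcal G^\iota}f_2\cdots e^{(t_j-t_{j-1})\mathcal G^\iota}f_j\big)\big|_{v=0}.$$
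They are polynomials in $\eta$.

Put $s=\epsilon\sigma$ and $Y_n=Mv(n\Delta)+\epsilon sw_n$, so that $y_n=\Omega(m(\theta)+Y_n)$. Formal moments extend to polynomials in $Y_1,\dots,Y_N$ by integrating out the noise, which produces powers of $\eta s^2$. For a nonconstant monomial they are divisible by $\eta$.

Model $\mathsf G$ takes $(Y_1,\dots,Y_N)$ to be Gaussian, with the mean and covariance given by $\langle\cdot\rangle^{\mathsf E}$, again truncated at weight $J$. Likelihoods built from approximate moments are used by Milner et al. (2013) and Fröhlich et al. (2016).

Define the tensor
$$T=\sum_ka_k^*\,\zeta_k^{\otimes3}\quad\text{at }\theta=\theta_0 .$$
It vanishes under detailed balance, that is, when the reactions form reversible pairs with equal equilibrium fluxes. The following lemma is a multi-time form of the comparison of Grima et al. (2011).

**Lemma 1.** *Let $g$ be a monomial in $Y$ and let $\theta=\theta_0$. Then $\langle g\rangle^{\mathsf E}-\langle g\rangle^{\mathsf C}$ is divisible by $\eta^2$, and by $\eta^3$ if $T=0$. If $g$ has degree 2, then $\langle g\rangle^{\mathsf E}-\langle g\rangle^{\mathsf L}$ is divisible by $\eta^2$.*

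**Proof.** By Duhamel's formula, each difference is a sum of integrals of products in which one factor is the difference of the generators. All factors commute with $\eta$, and none lowers the weight. We have
$$\mathcal G^{\mathsf E}-\mathcal G^{\mathsf C}=\tfrac16\eta^2\sum_ka_k\partial_k^3+O(\eta^3).$$
Its range consists of multiples of $\eta^2$, and has weight at least 5 if $T=0$. Also, $\mathcal G^{\mathsf E}-\mathcal G^{\mathsf L}$ strictly raises the weight. Only even weights survive at $v=0$, which gives the three claims. ∎

## 4 Asymptotic analysis of the approximate posteriors

### 4.1 Scope of the analysis

We compare the posteriors of $\theta$ defined by the four likelihoods. Monte Carlo error and the numerical discretization of the CLE are separate matters and are not considered. All limits are taken as $\Omega\to\infty$, with $N$ and $\sigma$ depending on $\Omega$. Species whose copy numbers remain bounded are not covered.

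### 4.2 Notation and basic assumptions

Let
$$R_t=\int_0^te^{Au}\Big(\sum_ka_k^*\zeta_k\zeta_k^\top\Big)e^{A^\top u}\,du,\qquad c_\theta(j)=Me^{jA\Delta}R_\infty M^\top .$$
We make four assumptions.

- **A1.** The vectors $\zeta_k$ generate the group $\mathbb Z^V$. The equilibrium $z_\theta$ is smooth in $\theta$, and the eigenvalues of $A$ have negative real parts for all $\theta\in\Theta$.
- **A2.** The set $\{(\theta,z):\theta\in\Theta,\ z\in\mathcal D_\theta\}$ is compact, and all concentrations and all $a_k(z,0;\theta)$ are positive on it. Each $\mathcal D_\theta$ contains a ball of fixed radius around $z_\theta$ and lies in its basin of attraction.
- **A3.** The matrix $M$ has full row rank. We have $\sigma^2/\log\Omega\to\infty$ and $\sigma^2=O(\Omega)$. Moreover, $N/\log\Omega\to\infty$ and $N\le\Omega^\kappa$ for a fixed $\kappa$. We take $J\ge2\kappa+6$.
- **A4.** The map $\theta\mapsto(m(\theta),c_\theta(0),c_\theta(1),\dots)$ takes its value at $\theta_0$ nowhere else in $\Theta$, and its derivative at $\theta_0$ is injective. The derivative of $m$ has constant rank near $\theta_0$.

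Given A1, small balls satisfy A2 whenever the equilibrium concentrations and fluxes are positive.

By the constant rank theorem, there are local coordinates $\theta=(\alpha,\beta)$, centred at $\theta_0$, in which $m$ depends only on $\alpha$ and $\partial_\alpha m$ is injective. Thus $\alpha$ moves the mean level, whereas $\beta$ is visible only through fluctuations. Either block may be absent. We use the rescaled variables
$$\psi=(\sqrt\Omega\,\alpha,\beta),\qquad \xi=v/\epsilon,\qquad \bar y_n=\epsilon\,(y_n-\Omega m(\theta_0)),\qquad \mu=\sqrt\Omega\,(m(\theta)-m(\theta_0)).$$
With $\xi_n=\xi(n\Delta)$, equation (1) becomes
$$\bar y_n=\mu+M\xi_n+sw_n .\tag{2}$$
Likelihoods are densities of $\bar y=(\bar y_1,\dots,\bar y_N)$.

Let $\Gamma_\theta$ be the covariance of $\bar y$ in model $\mathsf L$. Define $I=\operatorname{diag}(I_\alpha,I_\beta)$ at $\theta_0$ by
$$I_\alpha=\tfrac1N(\mathbf 1\otimes\partial_\alpha m)^\top\Gamma^{-1}(\mathbf 1\otimes\partial_\alpha m),\qquad (I_\beta)_{ij}=\tfrac1{2N}\operatorname{tr}\big(\Gamma^{-1}\partial_{\beta_i}\Gamma\,\Gamma^{-1}\partial_{\beta_j}\Gamma\big).$$

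The positive constants $c,C$ may change from line to line and do not depend on $\Omega,N,s,\theta$. A quantity is *negligible* if it is $O(\Omega^{-j})$ for every $j$. We put $\delta=\epsilon^{1/2}$.

### 4.3 A smooth surrogate for the likelihood

In this subsection $\iota\in\{\mathsf E,\mathsf C\}$, and both processes are killed at the exit time $\tau$ from $\mathcal D_\theta$. The killing of model $\mathsf E$ is removed in the proof of Theorem 1.

**Lemma 2.** *Assume A1–A2. There are $\varrho\in(0,1)$ and a function $\mathcal V$ with $e^{c|\xi|^2}\le\mathcal V(\xi)\le e^{C|\xi|^2}$ such that, from every starting point in $\mathcal D_\theta$,*
$$\mathbb E_\xi[\mathcal V(\xi(\Delta));\tau>\Delta]\le C\,\mathcal V(\xi)^\varrho,\qquad \mathbb P_\xi(\tau\le\Delta)\le Ce^{-c\Omega}\,\mathcal V(\xi).\tag{3}$$
*Moreover, $\mathbb E_\xi[|\xi(t)|^j;\tau>t]\le C_j(1+|\xi|)^j$ for $t\le\Delta$ and all $j$.*

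**Proof.** See Appendix A. ∎

Iterating (3) gives
$$\sup_n\mathbb E[\mathcal V(\xi_n);\tau>n\Delta]\le C,\qquad \mathbb E\Big[\prod_{n\le N}\mathcal V(\xi_n)^{1-\varrho};\tau>N\Delta\Big]\le C^N .\tag{4}$$
In particular, $\mathbb P(\tau\le N\Delta)$ is negligible. At $\theta_0$, we also have $\max_n|\bar y_n|\le C\sqrt{\log\Omega}$ with probability tending to one.

Let $p(\xi,\xi')$ be the transition density of the killed process over time $\Delta$. For model $\mathsf E$, it is taken with respect to $\epsilon^V$ times counting measure. Let $\gamma(\xi,\cdot)$ be the density of $\mathcal N(e^{A\Delta}\xi,R_\Delta)$.

**Lemma 3.** *Assume A1–A2. There are polynomials $U_j(v,v',\eta)$, $j\ge3$, homogeneous of weight $j$ and smooth in $\theta$, with the following properties. Put*
$$\mathcal U=\sum_{j=3}^{J+2}U_j,\qquad U^\circ(\xi,\xi')=\Omega\,\mathcal U(\epsilon\xi,\epsilon\xi',\eta).$$

*(a) For every $r$, uniformly for $|\xi|,|\xi'|\le r\sqrt{\log\Omega}$,*
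$$p(\xi,\xi')=\gamma(\xi,\xi')\,e^{U^\circ(\xi,\xi')}\,(1+O(\epsilon^J)).$$

*(b) For every polynomial $f$, as formal series in $\epsilon$,*
$$\int\gamma(\xi,\xi')\exp\Big(\sum_{j\ge3}\epsilon^{j-2}U_j(\xi,\xi',1)\Big)f(\epsilon\xi')\,d\xi'=(e^{\Delta\mathcal G^\iota}f)(\epsilon\xi,\epsilon^2).$$

**Proof.** See Appendix B. ∎

Take a smooth, compactly supported function $\chi$ equal to 1 near the origin, and define
$$\tilde U=\chi(\epsilon^{1/6}\xi,\epsilon^{1/6}\xi')\,U^\circ,\qquad U=\tilde U-\log\int\gamma e^{\tilde U}d\xi',\qquad q=\gamma e^U .$$
Then $q$ is a Markov transition density on $\mathbb R^V$ with three properties.

- **S1.** The function $U$ and each of its derivatives in $(\xi,\xi',\theta)$ are uniformly $O(\delta)$.
- **S2.** The difference $U-U^\circ$ and its first derivatives are $O(\epsilon^{J+1}(1+|\xi|+|\xi'|)^C)$.
- **S3.** For every polynomial $f$, we have $\int q(\xi,\xi')f(\epsilon\xi')\,d\xi'=(e^{\Delta\mathcal G^\iota}f)(\epsilon\xi,\eta)+O(\epsilon^{J+1}(1+|\xi|)^C)$.

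To check S1, note that $\tilde U=O(\delta)$ and that each derivative in $(\xi,\xi')$ gains a factor $\epsilon^{1/6}$. Write the normalizing integral as an expectation over $\xi'=e^{A\Delta}\xi+R_\Delta^{1/2}g$, with $g$ standard Gaussian. It equals 1 unless $|\xi|\le C\epsilon^{-1/6}$, so the gain offsets the factor $|\xi|$ produced by a derivative in $\theta$.

For S2 and S3, note that $1\le C\epsilon^{J+1}(|\xi|+|\xi'|)^{6(J+1)}$ wherever the cutoff differs from 1. By Taylor's formula, $e^{\tilde U}$ therefore agrees with the formal exponential in Lemma 3(b), truncated after $\epsilon^J$, up to an error of the size stated in S2. The same holds for first derivatives. Lemma 3(b) with $f=1$ gives S2, and with general $f$ it gives S3.

Let $\Lambda^\iota(\theta)$ be the likelihood of the killed model. Let $\ell^\iota(\theta)$ be the log-likelihood of the chain with kernel $q$, started at 0 and observed through (2). For models $\mathsf L$ and $\mathsf G$, let $\ell^\iota$ be their own log-likelihoods.

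The next lemma is deterministic in the data, so it applies whichever model generated them.

**Lemma 4.** *Assume A1–A3 and let $\iota\in\{\mathsf E,\mathsf C\}$. For every $r_0$,*
$$\Lambda^\iota(\theta)=e^{\ell^\iota(\theta)}(1+o(1)),$$
*uniformly over all $\theta$ and $\bar y$ such that $\max_n|\bar y_n-\mu|\le r_0\sqrt{\log\Omega}$.*

**Proof.** See Appendix C. ∎

Let $Q^\iota$ be the law with density $e^{\ell^\iota(\theta_0)}$. By Lemma 4 and (4), it is within $o(1)$ in total variation of the law of the data in model $\iota$. Statements in probability may therefore be proved under $Q^{\mathsf E}$.

### 4.4 Fluctuations and bias of the score

For the next lemma, regard $\mu$ in (2) as a free parameter, and let $\partial$ denote derivatives in $(\mu,\theta)$.

**Lemma 5.** *Assume A1–A3.*

*(a) The eigenvalues of $\Gamma_\theta$ lie in $[c,C]$. The entries of $\Gamma_\theta^{\pm1}$ and of their derivatives decay exponentially away from the diagonal, uniformly in $N$.*

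*(b) For $\iota\in\{\mathsf E,\mathsf C,\mathsf G\}$, the difference $f=\ell^\iota-\ell^{\mathsf L}$ satisfies $|f|\le C\delta(N+|\bar y|^2+N|\mu|^2)$. For bounded $\mu$,*
$$|\partial f|+|\partial^2f|\le C\delta(N+|\bar y|^2),\qquad|\nabla_{\bar y}\partial f|\le C\delta(\sqrt N+|\bar y|).$$

*(c) Under $Q^{\mathsf E}$ and $Q^{\mathsf C}$, the coordinates of $\bar y$ have bounded moments of every order, and $\operatorname{Var}h(\bar y)\le C\,\mathbb E|\nabla h(\bar y)|^2$ for smooth $h$.*

**Proof.** See Appendix D. ∎

We now restore $\mu=\mu(\theta)$ and define $\bar\ell^\iota=N^{-1}\mathbb E_{Q^{\mathsf E}}\ell^\iota$.

**Lemma 6.** *Assume A1–A4.*

*(a) For $\iota\in\{\mathsf E,\mathsf C\}$, uniformly over monomials $g$ of bounded degree,*
$$\mathbb E_{Q^\iota}\,g(\epsilon\bar y)=\langle g\rangle^\iota+O(\epsilon^{J+1}),$$
*and the coefficients of $\langle g\rangle^\iota$ are bounded.*

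*(b) There are bounded vectors $b=(b_\alpha,b_\beta)$ and $b^{\mathsf L}$, depending on $\Omega$ only through $N$ and $s$, such that*
$$\partial_\theta\bar\ell^{\mathsf C}(0,\beta)=\eta b+O(\eta^2+|\beta|),\qquad \partial_\theta\bar\ell^{\mathsf L}(\theta_0)=(b^{\mathsf L},0)+O(\eta),\qquad \partial_\theta\bar\ell^{\mathsf G}(\theta_0)=O(\epsilon^{J-1}).$$
*If $T=0$, then $b=0$.*

**Proof.** See Appendix E, where $b$ and $b^{\mathsf L}$ are given by (12) and (13). ∎

### 4.5 Convergence of the approximate posteriors

**Theorem 1.** *Assume A1–A4. For large $\Omega$, the eigenvalues of $I$ lie in $[c,C]$. There are a random vector $Z=O_P(1)$, common to the four models, and deterministic vectors $\psi^\iota=(\sqrt\Omega\,\alpha^\iota,\beta^\iota)$ such that, in the coordinates $\psi$,*
$$\Big\|\Pi^\iota-\mathcal N\big(\psi^\iota+N^{-1/2}Z,\;(NI)^{-1}\big)\Big\|_{TV}\to0\quad\text{in probability}.\tag{5}$$
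*The displacements $\psi^\iota$ satisfy the following.*

*(a) $\psi^{\mathsf E}=0$ and $\sqrt N\,\psi^{\mathsf G}\to0$.*

*(b) $\psi^{\mathsf L}=\Omega^{-1/2}\big[(I_\alpha^{-1}b^{\mathsf L},0)+o(1)\big]$.*

*(c) $\beta^{\mathsf C}=\Omega^{-1}[I_\beta^{-1}b_\beta+o(1)]$ and $\alpha^{\mathsf C}=O(\Omega^{-2})$. If the block $\beta$ is absent, then $\alpha^{\mathsf C}=\Omega^{-2}[I_\alpha^{-1}b_\alpha+o(1)]$.*

*(d) If $T=0$, then $\beta^{\mathsf C}=O(\Omega^{-2})$ and $\alpha^{\mathsf C}=O(\Omega^{-3})$.*

**Proof.** We work under $Q^{\mathsf E}$. By Lemma 5(c), $|\bar y|^2\le CN$ with probability tending to one.

*Step 1: distant parameters.* The formula for the Kullback–Leibler divergence between Gaussian laws and Lemma 5(a) give
$$\mathbb E_{Q^{\mathsf L}}[\ell^{\mathsf L}(\theta_0)-\ell^{\mathsf L}(\theta)]\ge c\big(N|\mu|^2+\|\Gamma_\theta-\Gamma_{\theta_0}\|_F^2\big).$$
By A4 and compactness, there is a finite $j_0$ such that
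$$|m(\theta)-m(\theta_0)|^2+\sum_{j\le j_0}|c_\theta(j)-c_{\theta_0}(j)|^2\ge c|\theta-\theta_0|^2 .$$
Block $(n+j,n)$ of $\Gamma_\theta-\Gamma_{\theta_0}$ equals $c_\theta(j)-c_{\theta_0}(j)+O(e^{-cn}|\theta-\theta_0|)$. Hence the divergence is at least $cN(|\mu|^2+|\theta-\theta_0|^2)$, which is at least $cN|\psi|^2$ near $\theta_0$. Its Hessian in $\psi$ at 0 is $N(I+O(\epsilon))$. This proves the lower bound on $I$, and Lemma 5(a) gives the upper bound.

For bounded $\mu$, the function $\ell^{\mathsf L}$ and its derivatives in $(\mu,\theta)$ are quadratic in $\bar y$, with bounded matrices. Under $Q^{\mathsf L}$, each deviates from its mean by more than $tN$ with probability at most $2e^{-c(t)N}$. By S1, $dQ^{\mathsf E}/dQ^{\mathsf L}\le e^{C\delta N}$, so these deviations are $o_P(N)$ under $Q^{\mathsf E}$ too. The derivatives are $O(N+|\bar y|^2)$, so a finite net makes the statement uniform.

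For large $\mu$ we use
$$\ell^{\mathsf L}(\theta)-\ell^{\mathsf L}(\theta_0)\le-cN|\mu|^2+C(N+|\bar y|^2).$$
Together with Lemma 5(b), these facts show that for each small $t>0$, with probability tending to one,
$$\ell^\iota(\theta)-\ell^\iota(\theta_0)\le-c(t)N\quad\text{for all }\theta\text{ outside }\{|\psi|\le t\}.\tag{6}$$

*Step 2: local expansion.* The map $\psi\mapsto(\mu,\theta)$ has bounded derivatives near 0. Step 1 and Lemma 5 therefore give
$$\sup_{|\psi|\le t}\|N^{-1}\nabla_\psi^2\ell^\iota+I\|\le Ct+o_P(1),\qquad\sup_{|\psi|\le t}\|\nabla_\psi^2\bar\ell^\iota+I\|\le Ct+o(1).$$
The second bound follows by taking expectations, since $|\bar y|^2/N$ is bounded in $L^2$.

We have $\nabla_\psi\bar\ell^{\mathsf E}(0)=0$, because a score has mean zero. For the other models, Lemma 6 gives $\nabla_\psi\bar\ell^\iota(0)\to0$. Thus $\bar\ell^\iota$ has a unique critical point near 0, namely
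$$\psi^\iota=(I+o(1))^{-1}\nabla_\psi\bar\ell^\iota(0).\tag{7}$$

Put $Z=N^{-1/2}I^{-1}\nabla_\psi\ell^{\mathsf E}(0)$, which is $O_P(1)$ by Lemma 5. The difference $\nabla_\psi\ell^\iota(\psi^\iota)-\nabla_\psi\ell^{\mathsf E}(0)$ has mean zero. Its gradient in $\bar y$ is at most $C(\delta+|\psi^\iota|)(\sqrt N+|\bar y|)$, so the difference is $o_P(\sqrt N)$ by Lemma 5(c). Consequently, uniformly for bounded $h$,
$$\ell^\iota(\psi^\iota+N^{-1/2}h)-\ell^\iota(\psi^\iota)=h^\top IZ-\tfrac12h^\top Ih+o_P(1).$$
Throughout $\{|\psi|\le t\}$, the left side is at most $O_P(1)|h|-c|h|^2$.

It follows that $\ell^\iota(\theta_0)\le\ell^\iota(\psi^\iota)+O_P(1)$ and that, with probability tending to one,
$$\int e^{\ell^\iota}\pi\,d\theta\ge\Omega^{-C}e^{\ell^\iota(\theta_0)}.\tag{8}$$
Since $N\gg\log\Omega$, the region in (6) has vanishing posterior mass. The prior density is continuous and positive at $\theta_0$ in the local coordinates. Dominated convergence now proves (5) for the posteriors built from $\ell^\iota$.

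*Step 3: the original likelihoods.* Let $\iota\in\{\mathsf E,\mathsf C\}$. For any fixed $r$, Lemma 4 replaces $e^{\ell^\iota}$ by $\Lambda^\iota$ on the set $|\mu|\le r\sqrt{\log\Omega}$.

Outside this set, note that the observation density at a residual $e_n=\bar y_n-\mu-M\xi_n$ is at most $\Omega^Ce^{-c|e_n|^2}$, where $c$ may be taken small. Also $|e_n|^2\ge|\mu|^2/3-|\bar y_n|^2-|M\xi_n|^2$. By (4),
$$\Lambda^\iota(\theta)\le\Omega^{CN}e^{-cN|\mu|^2}\le\Omega^{-N}$$
if $r$ is large. This contributes nothing in the limit, by (8) and $\ell^\iota(\theta_0)\ge-CN$.

The full likelihood of model $\mathsf E$ is $\Lambda^{\mathsf E}+\Lambda^{\rm exit}$, where the second term collects the paths that leave $\mathcal D_\theta$. Its integral over $\bar y$ is negligible, uniformly in $\theta$. Hence $e^{-\ell^{\mathsf E}(\theta_0)}\int\Lambda^{\rm exit}\pi\,d\theta$ has negligible expectation under $Q^{\mathsf E}$. Markov's inequality and (8) complete the proof of (5).

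*Step 4: the displacements.* Since $\nabla_\psi=(\epsilon\partial_\alpha,\partial_\beta)$, equation (7) and Lemma 6(b) give all of (a)–(d), except the bounds on $\alpha^{\mathsf C}$ when $\beta$ is present. For these, use the strong concavity of $\bar\ell^{\mathsf C}$ in the first block of $\psi$, with $\beta=\beta^{\mathsf C}$ fixed:
$$\sqrt\Omega\,|\alpha^{\mathsf C}|\le C\epsilon\,|\partial_\alpha\bar\ell^{\mathsf C}(0,\beta^{\mathsf C})|\le C\epsilon\,(\eta|b|+\eta^2+|\beta^{\mathsf C}|).$$
The right side is $O(\epsilon\eta)$ in general and $O(\epsilon\eta^2)$ if $T=0$. ∎

**Corollary 1.** *Assume A1–A4, and let $\Phi$ be the standard normal distribution function. Then*
$$\|\Pi^\iota-\Pi^{\mathsf E}\|_{TV}=2\Phi\Big(\tfrac12\sqrt{N\,\psi^{\iota\top}I\,\psi^\iota}\Big)-1+o_P(1).\tag{9}$$
*In particular, this distance tends to zero in probability:*

- *for model $\mathsf G$, always;*
- *for the LNA, if $N=o(\Omega)$;*
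- *for the CLE, if $N=o(\Omega^2)$, or if $T=0$ and $N=o(\Omega^4)$.*

*The CLE and exact marginal posteriors of $m(\theta)$ merge if $N=o(\Omega^3)$, or if $T=0$ and $N=o(\Omega^5)$. When $\beta$ is absent, these last two conditions suffice for the full posteriors.*

**Proof.** Apply the formula for the distance between Gaussian laws with equal covariance to (5) and to its first marginal. ∎

## 5 Examples: the thresholds are attained

In both examples there is one species, $M=1$, A3 holds, and $\Theta$ and $\mathcal D_\theta$ are small compact neighbourhoods.

### 5.1 Production in bursts

Consider the reaction $\emptyset\to2X$ with hazard $\Omega e^\beta\nu/2$ and the reaction $X\to\emptyset$ with hazard $e^\beta x$, where $\nu=1+\alpha$. Put $\rho=\exp(-e^\beta\Delta)$. Then $m=\nu$, $c_\theta(j)=\frac32\nu\rho^j$ and $T=3$, so A1, A2 and A4 hold.

**Proposition 1.** *Suppose also that $\sigma^2=o(\Omega)$.*

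*(a) If both parameters are unknown, the CLE posterior merges with the exact one if and only if $N=o(\Omega^2)$. The distance tends to 1 if $N/\Omega^2\to\infty$.*

*(b) If $\beta$ is known, the same statements hold with $\Omega^3$ in place of $\Omega^2$.*

*(c) If $N/\Omega\to\infty$, the distance between the exact and CLE laws of the data at $\theta_0$ tends to 1.*

*(d) The LNA posterior merges with the exact one for every $N$ allowed by A3.*

**Proof.** By Appendix E, $b$ is uniformly Lipschitz in $s$, so we may compute it at $s=0$. There the score polynomial is an average of one-step terms $\phi(v_{n-1},v_n,\eta)$. Here $\Omega\phi$ is the derivative in $\theta$ of the formal CLE log transition density at fixed concentrations. The first term of the average is different, but contributes only $O(1/N)$.

Differentiating Lemma 3(b) with $f=1$ shows that $\phi$ has formal conditional mean zero under the CLE. Let $\phi_3$ be the coefficient of $v'^3$ in $\phi(0,v',0)$. The macroscopic flow at $\theta_0$ is $v\mapsto e^{-t}v$, so Duhamel's formula gives
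$$b=T\phi_3\int_0^\Delta e^{-3t}dt+o(1)=(1-\rho^3)\phi_3+o(1).$$

Under the CLE, $z+2\nu$ is a square-root (Cox–Ingersoll–Ross) diffusion. Given $z(0)=z$, the $n$th cumulant of $z(\Delta)$ is $\eta^{n-1}k_n$, where, with $h=(1-\rho)/2$,
$$k_1=\nu+\rho(z-\nu),\qquad k_n=(n-1)!\,h^{n-1}\big[n\rho(z+2\nu)+6\nu h\big]\quad(n\ge2).$$
Formula (10) in Appendix B is the logarithm of the corresponding Edgeworth series. With $e=z'-k_1$, the part of the log density proportional to $\Omega$ is
$$\Omega\Big[-\frac{e^2}{2k_2}+\frac{k_3e^3}{6k_2^3}-\frac{(3k_3^2-k_2k_4)e^4}{24k_2^5}+O(e^5)\Big].$$
Therefore
$$6\phi_3=\partial_\theta\Big(\frac{k_3}{k_2^3}\Big)+\frac{3k_3^2-k_2k_4}{k_2^5}\,\partial_\theta k_1 .$$

At $z=\nu=1$ and $\beta=0$,
$$(k_2,k_3,k_4)=\big(3h(1+\rho),\ 6h^2(1+2\rho),\ 18h^3(1+3\rho)\big),$$
$$\partial_\alpha(k_1,k_2,k_3)=\big(2h,\ h(3+\rho),\ 6h^2(1+\rho)\big),\qquad\partial_\beta k_1=0,\qquad\partial_\beta\rho=-\Delta\rho .$$
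Substitution yields
$$b_\alpha\to-\frac{2(1+\rho+\rho^2)(1+4\rho+5\rho^2+6\rho^3)}{27(1+\rho)^5},\qquad b_\beta\to-\frac{4\Delta\rho^3(1+\rho+\rho^2)}{9(1-\rho)(1+\rho)^4}.$$
Both limits are nonzero for every $\Delta>0$. Theorem 1(c) and (9) prove (a) and (b).

The same use of Duhamel's formula gives $\langle Y_n^3\rangle^{\mathsf E}-\langle Y_n^3\rangle^{\mathsf C}=\eta^2(1-\rho^{3n})+O(\eta^3)$. By Lemma 6(a), the means of $N^{-1}\sum_n\bar y_n^3$ under $Q^{\mathsf E}$ and $Q^{\mathsf C}$ differ by $\epsilon(1+o(1))$. Its variances are $O(1/N)$ by Lemma 5(c). Chebyshev's inequality proves (c).

Finally, the $a_k$ are affine in $z$ and independent of $\eta$. Thus $\mathcal G^{\mathsf E}-\mathcal G^{\mathsf L}$ annihilates linear functions of $v$. It maps quadratic functions to $\eta$ times linear ones, whose formal means vanish. Models $\mathsf G$ and $\mathsf L$ therefore coincide, which proves (d). ∎

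In the range $\Omega\ll N\ll\Omega^2$, the data thus distinguish the CLE from the jump process, yet the CLE gives the right posterior.

### 5.2 Pairwise removal

Consider the reaction $\emptyset\to X$ with $a_1=(1+\alpha)^2$ and the reaction $2X\to X$ with $a_2=z(z-\eta)$. Here $m=1+\alpha$, the block $\beta$ is absent, $T=0$, and A1, A2 and A4 hold.

**Proposition 2.** *The LNA posterior merges with the exact one if and only if $N=o(\Omega)$. The CLE posterior does so whenever $N=o(\Omega^5)$.*

**Proof.** To first order in $\eta$, the formal moments at $\theta_0$ satisfy
$$\tfrac d{dt}\langle v\rangle=-2\langle v\rangle-\langle v^2\rangle+\eta,\qquad\tfrac d{dt}\langle v^2\rangle=-4\langle v^2\rangle+2\eta .$$
The coefficient of $\eta$ in $\langle Y_n\rangle^{\mathsf E}$ therefore converges exponentially fast to $1/4$. By (13), $b^{\mathsf L}=I_\alpha/4+O(1/N)$. Now apply Theorem 1(b) and Corollary 1. ∎

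## 6 Conclusion

Whether a diffusion approximation is adequate for inference depends on the amount of data as well as on the population size. For identifiable networks near a stable equilibrium, under A1–A4, each of the approximate likelihoods studied here asymptotically translates the exact posterior by a deterministic amount. That translation is harmless for $N\ll\Omega$ with the LNA and for $N\ll\Omega^2$ with the CLE, and the latter range extends to $\Omega^3$ for the mean level.

Neither approximation is uniformly better than the other, as the two examples show. Within the same assumptions, correcting the first two moments to a sufficiently high order gives the right posterior for any polynomial record length, without simulating the jump process. Networks with species of bounded copy number, oscillations or switching between equilibria require a different analysis.

## Appendix A: Proof of Lemma 2

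Let $z_t(z)$ be the macroscopic flow. By A1, A2 and compactness, $|z_t(z)-z_\theta|\le Ce^{-ct}|z-z_\theta|$ on a neighbourhood of $\mathcal D_\theta$. For large $t_0$, the smooth function
$$H(z)=\int_0^{t_0}|z_t(z)-z_\theta|^2dt$$
satisfies $c|v|^2\le H\le C|v|^2$ and $|\nabla H|\le C|v|$. Moreover,
$$F_\theta\cdot\nabla H=|z_{t_0}(z)-z_\theta|^2-|v|^2\le-\tfrac12|v|^2 .$$

For either generator and $0<\omega\le1$, Taylor's formula gives
$$e^{-\omega\Omega H}\mathcal Ge^{\omega\Omega H}\le\Omega\big(\omega F_\theta\cdot\nabla H+C\omega^2|v|^2\big)+C .$$
For $\omega\le\omega_0$, with $\omega_0$ small, the right side is at most $C-c_1\omega\Omega H$.

Take $\omega(t)=\omega_0e^{-c_1(\Delta-t)}$. Then $\exp(\omega(t)\Omega H(z(t))-Ct)$, stopped at $\tau$, is a supermartingale on $[0,\Delta]$. Put $\mathcal V=e^{\omega_0\Omega H}$ and $\varrho=e^{-c_1\Delta}$. The first bound in (3) is immediate. The second follows because $H\ge c$ at the exit point. We also obtain $\mathbb E_\xi[e^{c|\xi(t)|^2};\tau>t]\le Ce^{C|\xi|^2}$, which implies the moment bound. ∎

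## Appendix B: Proof of Lemma 3

*Formal solution.* We use the exponential ansatz of Kubo et al. (1973). Give a new vector variable $\lambda$ weight 1. We seek a series $\Psi=\sum_{j\ge2}\Psi_j(t;v,\lambda,\eta)$, with $\Psi_j$ homogeneous of weight $j$, such that
$$\partial_t\Psi=\eta\,e^{-\Psi/\eta}\,\mathcal G\,e^{\Psi/\eta},\qquad\Psi(0)=\lambda\cdot v .$$
For models $\mathsf E$ and $\mathsf C$, respectively, the right side is
$$\sum_ka_k\Big(e^{[\Psi(v+\eta\zeta_k)-\Psi(v)]/\eta}-1\Big),\qquad\sum_ka_k\Big(\partial_k\Psi+\tfrac12(\partial_k\Psi)^2+\tfrac12\eta\,\partial_k^2\Psi\Big).$$

The equation of weight $j$ does not involve $\Psi_{j+1}$, because $\sum_ka_k^*\partial_k=0$. For $j=2$ it is solved by
$$\Psi_2=\lambda^\top e^{At}v+\tfrac12\lambda^\top R_t\lambda .$$
For $j\ge3$ it is a finite linear system of differential equations for $\Psi_j$, forced by the earlier terms. This defines $\Psi$, smoothly in $\theta$.

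Substitute $(v,\lambda,\eta)=(\epsilon\xi,i\epsilon u,\epsilon^2)$. The series
$$\varphi=e^{\Psi_2(t;\xi,iu)}\exp\Big(\sum_{j\ge3}\epsilon^{j-2}\Psi_j(t;\xi,iu,1)\Big)$$
formally solves the backward equation with initial value $e^{iu\cdot\xi}$.

Put $\lambda_*=R_\Delta^{-1}(\xi'-e^{A\Delta}\xi)$ and let $g\sim\mathcal N(0,R_\Delta^{-1})$. The termwise inverse Fourier transform of $\varphi(\Delta)$ is $\gamma$ times the exponential of
$$\sum_{j\ge3}\epsilon^{j-2}U_j(\xi,\xi',1):=\log\mathbb E\exp\Big(\sum_{j\ge3}\epsilon^{j-2}\Psi_j(\Delta;\xi,\lambda_*+ig,1)\Big).\tag{10}$$

Expand the right side in joint cumulants. The cumulant of $\Psi_{j_1},\dots,\Psi_{j_n}$ contributes to $U_j$ with $j-2=\sum_i(j_i-2)$. It is a sum over pairings of the factors $g$ that connect all $n$ polynomials (Leonov and Shiryaev 1959). Such a pairing has at least $n-1$ pairs. Its monomials in $(\xi,\xi')$ therefore have degree at most $\sum_ij_i-2(n-1)=j$, and have the parity of $j$. Inserting powers of $\eta$ makes $U_j$ a real polynomial, homogeneous of weight $j$.

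Differentiating $\varphi$ in $u$ at 0 gives formal solutions of the backward equation with monomial initial values. Such polynomial solutions are unique, order by order. This proves (b).

*Low frequencies.* Assume $|\xi|\le r\sqrt{\log\Omega}$, so that the exit probability is negligible. Let $\varphi_n$ be $\varphi$ truncated after $\epsilon^n$. In the variable $\xi$, the expansion of the generator contains no negative powers of $\epsilon$. Since $|e^{\Psi_2}|\le1$, Taylor's formula gives
$$|(\partial_t-\mathcal G)\varphi_n|\le C\epsilon^{n+1}(1+|\xi|+|u|)^{C_n}.$$
By Dynkin's formula and Lemma 2, $\mathbb E_\xi[e^{iu\cdot\xi(\Delta)};\tau>\Delta]$ differs from $\varphi_n(\Delta)$ by a bound of the same form. For $a=a(n)>0$ small, the integral of this error over $|u|\le\epsilon^{-a}$ is $O(\epsilon^n)$. The integral of $|\varphi_n(\Delta)|$ over the complement is negligible.

*High frequencies, model $\mathsf E$.* Let $|u|\ge\epsilon^{-a}$ and $\epsilon u\in[-\pi,\pi]^V$. Put $d_k=e^{i\epsilon u\cdot\zeta_k}-1$. For a monomial $f$,
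$$\mathcal G(fe^{iu\cdot\xi})=e^{iu\cdot\xi}(-\omega_uf+\tilde f),\qquad\omega_u=-\Omega\sum_ka_k^*d_k,$$
where
$$\tilde f=\mathcal Gf+\Omega\sum_kd_k\Big[(a_k-a_k^*)f+a_k\big(f(\xi+\epsilon\zeta_k)-f(\xi)\big)\Big].$$
The polynomial $\tilde f$ has bounded degree and coefficients $O(|u|)$. Since the $\zeta_k$ generate $\mathbb Z^V$, we have $\operatorname{Re}\omega_u\ge c|u|^2$.

Let $E_f(t)=\mathbb E_\xi[f(\xi(t))e^{iu\cdot\xi(t)};\tau>t]$. For fixed $h>0$ and $h\le t\le\Delta$, Duhamel's formula gives
$$|E_f(t)|\le C|u|^{-2}\sup_{[t-h,t]}|E_{\tilde f}|+\text{negligible}.$$
The last term contains the killing error and the initial value multiplied by $e^{-c|u|^2h}$.

Iterate this $j$ times with $h=\Delta/j$, and bound the final moments by Lemma 2. We obtain $|E_1(\Delta)|\le C_j|u|^{-j}(\log\Omega)^{C_j}$, plus a negligible term. As $j$ is arbitrary, these frequencies contribute negligibly to the inversion integral.

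*High frequencies, model $\mathsf C$.* Extend the $a_k$ outside $\mathcal D_\theta$ to smooth functions that are bounded below by a positive constant and are constant far away. In the variable $\xi$, the extended diffusion has a bounded, uniformly elliptic diffusion matrix. Its drift is $O(\epsilon)$ at 0, and all derivatives of positive order of its coefficients are uniformly bounded.

We use two standard estimates for such diffusions, whose constants depend only on these bounds and on $\Delta$.

- The characteristic function at time $\Delta$ is at most $C_j(1+|\xi|)^{C_j}|u|^{-j}$ in modulus, for every $j$ (Kusuoka and Stroock 1985).
- For $t\le\Delta$, the density satisfies $\bar p_t(\xi,\xi')\le Ct^{-V/2}\exp(-c|\xi'-\vartheta_t(\xi)|^2/t)$, where $\vartheta_t$ is the flow of the drift (Delarue and Menozzi 2010).

The first estimate removes the high frequencies for $\bar p_\Delta$. Its low frequencies differ negligibly from those of the killed process. Moreover,
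$$\bar p_\Delta(\xi,\xi')-p(\xi,\xi')=\mathbb E_\xi[\bar p_{\Delta-\tau}(\xi(\tau),\xi');\tau<\Delta].$$
Since $|\vartheta_t(\xi(\tau))|\ge c/\epsilon$, the second estimate makes this negligible for $|\xi'|\le r\sqrt{\log\Omega}$. It also gives $p\le C$ everywhere.

*Conclusion.* In both models, $p$ equals the inverse transform of $\varphi_n(\Delta)$ up to $O(\epsilon^n)$. On the region in (a), $\gamma\ge\Omega^{-C(r)}$. Taking $n$ large converts the absolute error into the stated relative error. ∎

## Appendix C: Proof of Lemma 4

*Removal of large excursions.* Consider either kernel, $p$ or $q$, with the reference measure of model $\iota$. Both kernels have the following properties.

- They are bounded by $\Omega^C$ and have total mass at most $C$.
- For large $\Omega$, they are at least $ce^{-C(|\xi|^2+|\xi'|^2)}$ on any ball of radius $r\sqrt{\log\Omega}$, with $c,C$ independent of $r$.
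- They satisfy the first inequality in (3) for a suitable $\mathcal V$.

For $q\le2\gamma$, the last property holds with $\mathcal V=e^{\omega\|\xi\|^2}$, where $\omega$ is small and $\|\cdot\|$ is a Euclidean norm contracted by $e^{A\Delta}$. Lattice sums of the Gaussian functions involved are bounded by constant multiples of their integrals.

Let $B_1$ and $B_2$ be the balls of radii $r_1\sqrt{\log\Omega}$ and $r_2\sqrt{\log\Omega}$, with $r_1<r_2$. A path that leaves $B_2$ has a maximal run of times $i,\dots,j$ outside $B_1$ during which it does so. Put $l=j-i+1$ and fix all states outside this run. Then $\xi_{i-1}\in B_1$, and $\xi_{j+1}\in B_1$ unless $j=N$.

Outside $B_1$, one step multiplies the expectation of $\mathcal V$ by at most $C\Omega^{-cr_1^2}$. The kernel mass of the runs that stay outside $B_1$ is thus at most $C^l\Omega^{Cr_1^2-cr_1^2l}$. By Markov's inequality, the mass of those that also leave $B_2$ is at most $C^l\Omega^{Cr_1^2-cr_2^2}$. Take the geometric mean of these two bounds, and include the observation densities and the transition to $\xi_{j+1}$. The likelihood weight of the runs that leave $B_2$ is at most
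$$\Omega^{\,Cl+Cr_1^2-cr_1^2l-cr_2^2}.$$

To bound the unrestricted weight from below, keep each $\xi_n$, $i\le n\le j$, within distance $\epsilon\sqrt V$ of $M^\top(MM^\top)^{-1}(\bar y_n-\mu)$. This set has measure at least $c\epsilon^V$, and the observation density is at least $c$ on it. The unrestricted weight is therefore at least
$$\Omega^{-C(1+r_0^2)l-Cr_1^2}.$$

Choose $r_1$ large and then $r_2$ large. The ratio of the two bounds is at most $\Omega^{-2\kappa-1}$ for every $l$. Integrate over the fixed states and sum over the at most $N^2$ pairs $(i,j)$. For both kernels, the paths that leave $B_2$ carry a fraction $O(1/\Omega)$ of the likelihood.

*Comparison inside the ball.* On $B_2$, Lemma 3(a) and S2 give $p/q=1+O(\epsilon^J)$ at each step, and $N\epsilon^J\to0$. In model $\mathsf E$ the initial state is $\xi_0=O(\epsilon)$. Replacing it by 0 changes the first factor by $1+o(1)$. This proves the lemma for model $\mathsf C$.

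*Removal of the lattice.* For model $\mathsf E$, it remains to replace the sums for the kernel $q$ by integrals. Fix all states but one. As a function of the remaining population vector $x$, the summand is proportional to a Gaussian density times a function $f\in[\frac12,2]$. By S1, the derivatives of $f$ of order $j$ are $O(\epsilon^j)$.

The covariance of this Gaussian is at least $\varsigma^2$ times the identity, where $\varsigma^2=c\min(\sigma^2,\log^2\Omega)$. It is thus a mixture of spherical Gaussians of variance $\varsigma^2$. For each component, replace $f$ by its Taylor polynomial of degree $j$ at the centre. The error is $O((\epsilon\varsigma)^{j+1})$ in both the sum and the integral.

By Poisson summation, the sum and the integral of the polynomial part differ by $O(\varsigma^{C_j}e^{-2\pi^2\varsigma^2})$, which is negligible by A3. Since $j$ is arbitrary, each sum may be replaced by an integral with negligible relative error, uniformly in the other states. Doing so $N$ times completes the proof. ∎

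## Appendix D: Proof of Lemma 5

*(a)* Under the kernel $\gamma$, the vector $\xi=(\xi_1,\dots,\xi_N)$ has covariance $\Sigma=PP^\top$, where $P$ has blocks $e^{(i-j)A\Delta}R_\Delta^{1/2}$ for $i\ge j$. The inverse of $P$ is block bidiagonal and bounded. Write $\mathbf M=\mathrm{Id}\otimes M$. Then $\Sigma$ and $\Gamma=\mathbf M\Sigma\mathbf M^\top+s^2\mathrm{Id}$ have eigenvalues in $[c,C]$ and exponentially decaying entries, also at $s=0$.

Conjugating $\Gamma$ by $\operatorname{diag}(e^{tn})$ changes it by $O(|t|)$ in operator norm. The conjugated inverse is therefore bounded for small $|t|$, so the entries of $\Gamma^{-1}$ decay exponentially. This is the argument of Combes and Thomas (1973).

Exponential decay is preserved by products. It thus holds for
$$\mathbf K=\Sigma\mathbf M^\top\Gamma^{-1},\qquad\hat\Sigma=\Sigma-\mathbf K\mathbf M\Sigma,$$
and for the derivatives of all these matrices in $(\theta,s)$.

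*(b), models $\mathsf E$ and $\mathsf C$.* Put $W(\xi)=\sum_nU(\xi_{n-1},\xi_n)$. In model $\mathsf L$, the conditional law of $\xi$ given $\bar y$ is $\mathcal N(\hat\xi,\hat\Sigma)$, with $\hat\xi=\mathbf K(\bar y-\mathbf 1\otimes\mu)$. The matrix $\hat P=[(\mathrm{Id}-\mathbf K\mathbf M)P,\ s\mathbf K]$ satisfies $\hat P\hat P^\top=\hat\Sigma$. Hence, with $g$ standard Gaussian,
$$f=\log\mathbb E\,e^{w},\qquad w=W(\hat\xi+\hat Pg).$$

Let $r=\sqrt N+|\bar y|+|g|$. By S1, $|w|\le C\delta N$. For bounded $\mu$, S1 and the chain rule also give
$$|\partial w|+|\partial^2w|\le C\delta r^2,\qquad|\nabla_{\bar y,g}\,w|+|\nabla_{\bar y,g}\,\partial w|\le C\delta r,\qquad\|\nabla^2_{\bar y,g}\,w\|\le C\delta .$$

Tilt the law of $g$ by $e^w$, and denote expectations under the tilted law by $\mathbb E_*$. For large $\Omega$, its negative log density has Hessian at least $\frac12\mathrm{Id}$. It therefore satisfies $\operatorname{Var}_*h\le2\mathbb E_*|\nabla h|^2$ (Brascamp and Lieb 1976), and 1-Lipschitz functions have bounded centred moments of every order (Ledoux 2001). Integration by parts and $|\nabla_gw|\le C\delta\sqrt N$ give $\mathbb E_*|g|^2\le CN$.

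The claimed bounds now follow from the Cauchy–Schwarz inequality and the identities
$$\partial f=\mathbb E_*\partial w,\qquad\partial^2f=\mathbb E_*\partial^2w+\operatorname{Var}_*\partial w,$$
$$e\cdot\nabla_{\bar y}\partial f=\mathbb E_*[e\cdot\nabla_{\bar y}\partial w]+\operatorname{Cov}_*(\partial w,\,e\cdot\nabla_{\bar y}w),\qquad|e|=1 .$$

*(b), model $\mathsf G$.* The truncated generator equals $Av\cdot\nabla$ plus terms that raise the weight, or preserve it and lower the degree in $v$. It is thus block triangular. It annihilates polynomials in $\eta$, and on the quotient by these its eigenvalues have negative real parts.

Consequently, $e^{t\mathcal G}$ is bounded, and $e^{t\mathcal G}v$ is a polynomial in $\eta$ up to an error $O(e^{-ct})$. The same holds for derivatives in $\theta$. Polynomials in $\eta$ do not contribute to a formal covariance. Using Lemma 1, whose argument applies at every $\theta$, we find that model $\mathsf G$ changes the mean of $\bar y_n$ by $O(\epsilon)$ and the blocks of $\Gamma$ by $O(\eta e^{-c|i-j|})$, together with their derivatives. Differentiating the Gaussian log density gives the bounds.

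*(c)* Under $Q^\iota$ we have $\bar y=\mathbf MPg+sg'$, where the standard Gaussian law of $(g,g')$ is tilted by $e^{W(Pg)}$. The variance inequality and the bounds on centred moments follow as in (b). Integration by parts gives $\mathbb E\xi=\Sigma\,\mathbb E\nabla W$, whose coordinates are $O(\delta)$. ∎

## Appendix E: Proof of Lemma 6

We expand expectations by repeated Gaussian integration by parts, a device from constructive field theory (Glimm and Jaffe 1987).

All polynomials below have degree bounded independently of $N$. Their coefficients depend on $(N,s,\theta)$ and not otherwise on $\Omega$. The *size* of a polynomial is the sum of the absolute values of its coefficients and of their first derivatives in $(\theta,s)$. We take $\theta=(0,\beta)$, so that $\mu=0$, and put $Y=\epsilon\bar y$, with weight 1. Let $\mathbb E_y$ denote conditional expectation given $\bar y$ in the surrogate at $\theta$.

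*The expansion.* Let $\boldsymbol{\mathcal U}=\sum_n\mathcal U(v_{n-1},v_n,\eta)$, and let $i,j$ index scalar coordinates. For a monomial $f$ in $(v,Y,\eta)$, integration by parts and S2 give
$$\mathbb E_y[v_if]=(\mathbf KY)_i\,\mathbb E_y[f]+\sum_j\hat\Sigma_{ij}\,\mathbb E_y\big[\eta\,\partial_{v_j}f+f\,\partial_{v_j}\boldsymbol{\mathcal U}\big]+O(\epsilon^{J+2}).\tag{11}$$
Errors here are measured in $L^1(Q^{\mathsf E})$ and $L^1(Q^{\mathsf C})$. To justify their size, note that, as in Appendix D, each coordinate $\xi_i$ has conditional mean $(\mathbf K\bar y)_i+O(\delta)$ and bounded centred conditional moments. The coordinates of $\mathbf K\bar y$ have bounded moments under both laws.

The rows of $\mathbf K$ and $\hat\Sigma$ are summable, uniformly in $N$. Thus (11) replaces a monomial by a polynomial of bounded size. Each new monomial has either larger weight, or the same weight and smaller degree in $v$. Indeed, $\partial_{v_j}\boldsymbol{\mathcal U}$ has weight at least 2.

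After a bounded number of substitutions, every monomial is free of $v$ or has weight above $J$. The latter are $O(\epsilon^{J+1})$. Hence the conditional expectation of a polynomial of bounded size is a polynomial in $(Y,\eta)$ of bounded size, up to $O(\epsilon^{J+1})$. The lowest weight does not decrease.

*(a)* Apply the same procedure without conditioning, that is, with $\mathbf K=0$ and $\hat\Sigma=\Sigma$. It expresses $\mathbb E_{Q^\iota}g(Y)$ as a polynomial in $\eta$ of degree at most $J/2$, with bounded coefficients, up to a uniform error $O(\epsilon^{J+1})$. This argument is valid for every $N\ge1$ and every bounded $s$.

To identify the coefficients, fix $N$ and $s$ and let $\Omega\to\infty$. Repeated use of S3 shows that the polynomial is $\langle g\rangle^\iota$.

*(b), model $\mathsf C$.* Given the concentrations, the observation density does not depend on $\theta$. By Fisher's identity, $\partial_\theta\ell^{\mathsf C}$ is therefore the conditional expectation of the derivative of the log density of the chain at fixed concentrations. By S2, this derivative is
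$$\Omega\,\big(\partial_\theta-(\mathbf 1\otimes\partial_\theta z_\theta)\cdot\nabla_v\big)\Big[-\tfrac\eta2\log\det\Sigma-\tfrac12v^\top\Sigma^{-1}v+\boldsymbol{\mathcal U}\Big]+O(N\epsilon^J).$$
The main term is $\Omega$ times a polynomial of size $O(N)$ without constant term. The expansion gives
$$N^{-1}\partial_\theta\ell^{\mathsf C}(\theta)=\Omega\,S_\theta(Y,\eta)+O(\epsilon^{J-1}),$$
where $S_\theta$ has bounded size and no constant term.

The score at $\theta_0$ has mean zero under $Q^{\mathsf C}$. Define
$$b=\text{the coefficient of }\eta^2\text{ in }\langle S_{\theta_0}\rangle^{\mathsf E}-\langle S_{\theta_0}\rangle^{\mathsf C}.\tag{12}$$
Part (a) and Lemma 1 show that $\partial_\theta\bar\ell^{\mathsf C}(\theta_0)=\eta b+O(\eta^2)$, and that $b=0$ if $T=0$.

The polynomial $S_{(0,\beta)}-S_{\theta_0}$ has no constant term, and its coefficients sum to $O(|\beta|)$ in absolute value. Its expectation is thus $O(\eta|\beta|)$, which proves the first claim in (b).

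The construction of $S_\theta$ is algebraic and remains defined at $s=0$. The size bounds show that $b$ is uniformly Lipschitz in $s$. If $M=\mathrm{Id}$ and $s=0$, then $\mathbf K=\mathrm{Id}$ and $\hat\Sigma=0$, so (11) simply substitutes $Y$ for $v$. These are the facts used in Section 5.1.

*(b), models $\mathsf L$ and $\mathsf G$.* The LNA score is
$$\partial_\theta\ell^{\mathsf L}(\theta_0)=\epsilon^{-1}(\mathbf 1\otimes\partial_\theta m)^\top\Gamma^{-1}\bar y-\tfrac12\operatorname{tr}\big[\partial_\theta(\Gamma^{-1})(\bar y\bar y^\top-\Gamma)\big].$$
Let $d_n$ be the coefficient of $\eta$ in $\langle Y_n\rangle^{\mathsf E}$. By (a) and Lemma 1, $\mathbb E\bar y_n=\epsilon d_n+O(\epsilon^3)$, and the entries of $\mathbb E\bar y\bar y^\top-\Gamma$ are $O(\eta)$. Lemma 5(a) gives the second claim, with
$$b^{\mathsf L}=N^{-1}(\mathbf 1\otimes\partial_\alpha m)^\top\Gamma^{-1}(d_n)_{n\le N}.\tag{13}$$

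The score of model $\mathsf G$ has the same form, with its own mean and covariance. By (a), these agree entrywise with the mean and covariance of $\bar y$ under $Q^{\mathsf E}$ up to $O(\epsilon^J)$ and $O(\epsilon^{J-1})$, respectively. This gives the third claim. ∎
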